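# Uniqueness of Nash Equilibrium in Large Regularized Games: A Sharp Population Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the $N$-agent games that underlie entropy-regularized mean-field games. We assume finite state and action spaces, Lipschitz system components, and rewards in $[0,1]$. The discount factor is $\beta$ and the regularization weight is $\rho$. Policies may depend on an arbitrary public history of states and realized actions. Without regularization, such games can have trigger equilibria that the mean-field model misses however large $N$ is. We prove that, under the Lasry–Lions monotonicity condition, the regularized game has *exactly one* Nash equilibrium once $N$ exceeds $\exp\big(\beta^2/((1-\beta)\rho)\big)$ times a polynomial in $1/\rho$. In the worst case, this threshold is sharp up to the polynomial factor. The equilibrium is symmetric, Markov, and within $O(N^{-1/2})$ of the mean-field policy after every history. Uniqueness for large $N$ also holds under the contraction condition of Anahtarci, Kariksiz and Saldi. Without either condition, all limits of Nash equilibria are weak (possibly random) mean-field equilibria provided that $\liminf\rho\ln N>\beta^2/(1-\beta)$, and this constant is optimal.

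## 1 Introduction

This paper is concerned with whether a regularized mean-field equilibrium describes *all* equilibrium behaviour of the underlying finite-agent game. In the mean-field model, a single agent cannot affect the population. In a finite population, the others can see what an agent does and react to it, and the threat of such a reaction can sustain behaviour that is far from any mean-field equilibrium. We show that entropy regularization removes these equilibria, and we determine how many agents this takes.

Mean-field games were introduced by Lasry and Lions [15] and by Huang, Malhamé and Caines [13]. For discounted models in discrete time, Saldi, Başar and Raginsky [18] prove that a mean-field equilibrium yields an approximate Nash equilibrium for large $N$. Anahtarci, Kariksiz and Saldi [3] introduce regularized mean-field games, learn their stationary equilibria under a contraction condition, and show that the learned policy is an approximate Nash equilibrium. Entropy regularization is studied further in [6], and approximation rates are given in [19]. These results produce one approximate equilibrium of the finite game and leave open what its exact equilibria are.

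The converse direction is known as the convergence problem. For non-degenerate diffusions, Cardaliaguet, Delarue, Lasry and Lions [5] solve it for smooth monotone games, and Lacker [14] shows that limits of closed-loop equilibria are weak mean-field equilibria. In continuous time, uniqueness of Markov equilibria is known for symmetric equilibria of finite-state games [10] and for certain ergodic games with many players [20]. In discrete time, Höfer, Soner and Yılmaz [12] prove uniqueness of symmetric Markov equilibria for small time steps and mean-field convergence for short horizons. In general, convergence fails: Doncel, Gast and Gaujal [7] show that retaliation equilibria persist for large $N$ and have no mean-field counterpart.

The closest results in economics are the anti-folk theorems of [11, 17, 9, 2, 16]. They assume noisy or aggregate monitoring and conclude that players behave *approximately* as if they had no influence. In our model, monitoring may be perfect and transitions may be deterministic. The only randomness is then chosen by the agents, and a threat can make it exponentially small in $1/\rho$.

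Our results hold for finite state and action spaces, Lipschitz components, and policies that depend on the public history. Let rewards lie in $[0,1]$ and put $c_*=\beta^2/(1-\beta)$.

1. **Uniqueness (Theorem 2).** A monotone game with $N\ge C(1+1/\rho)^Ce^{c_*/\rho}$ agents has exactly one Nash equilibrium, among asymmetric and history-dependent ones as well. This holds for all $\beta\in(0,1)$ and $\rho>0$ and needs no differentiability. Uniqueness for large $N$ also holds under the contraction condition of [3].
2. **Convergence (Theorem 1).** Without monotonicity or contraction, limits of Nash equilibria are weak mean-field equilibria if $\liminf\rho_N\ln N>c_*$. In particular, the regularization may vanish in the limit.
3. **Sharpness (Theorem 3).** In both statements, $c_*$ cannot be decreased, even for two states and two actions.
4. **Other regularizers (Theorem 4).** For a strongly convex regularizer with a smooth, fully mixed best response, large monotone games again have one equilibrium. If the best response can omit an action, this fails for some bounded reward.

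We are not aware of an earlier exact uniqueness theorem for large discrete-time games that allows perfect monitoring, any discount factor, and any positive regularization weight.

Two tools in the proofs are classical: the duality computation of [15], and the principle that few of many independent agents can be pivotal [9, 1]. We add two arguments. The first is an exponential Lyapunov inequality that controls punishments spread over any number of periods. The second is an extrapolation argument. If there were two equilibria, the line through them would contain an approximate equilibrium at distance $N^{-7/8}$, whereas all such approximate equilibria lie within $O(1/N)$ of each other.

Sections 2 and 3 introduce the mean-field and finite-agent models. Section 4 proves convergence and Section 5 proves uniqueness. Section 6 contains the examples and treats other regularizers. Section 7 concludes, and the remaining proofs are in Section 8.

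**Notation.** $\mathcal P(\mathsf E)$ is the set of probability distributions on a finite set $\mathsf E$. The symbol $\|\cdot\|$ denotes the $l_1$-norm for signed measures and the sup-norm for functions. $\mathrm{KL}$ denotes relative entropy. We put $B=1/(1-\beta)$, so that $c_*=\beta^2B$.

## 2 Mean-Field Games

The model consists of a finite state space $\mathsf X$, a finite action space $\mathsf A$, a transition probability $p(\cdot|x,a,\mu)$ and a one-stage reward $r(x,a,\mu)$, where $\mu\in\mathcal P(\mathsf X)$. The following assumption is in force throughout.

**Assumption 1.** The reward takes values in $[0,1]$, and for all $x,a,\mu,\mu'$,
$$|r(x,a,\mu)-r(x,a,\mu')|\le L\|\mu-\mu'\|,\qquad \|p(\cdot|x,a,\mu)-p(\cdot|x,a,\mu')\|\le L\|\mu-\mu'\|.$$

### 2.1 Regularized Mean-Field Games

As in [3], an agent chooses a mixed action $u\in\mathsf U=\mathcal P(\mathsf A)$. It pays $\rho\,\Omega(u)$, where $\rho>0$ and $\Omega(u)=\sum_au(a)\ln u(a)+\ln|\mathsf A|$. For $q\in\mathbb R^{\mathsf A}$, let
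$$S(q)=\max_{u\in\mathsf U}\{\langle u,q\rangle-\rho\Omega(u)\}=\rho\ln\Big(\frac1{|\mathsf A|}\sum_ae^{q(a)/\rho}\Big).$$
The maximizer is $\sigma(q)(a)\propto e^{q(a)/\rho}$. The function $S$ is monotone, commutes with adding constants, and satisfies $S(0)=0$. Also $\|\sigma(q)-\sigma(q')\|\le\|q-q'\|/\rho$. By direct computation and Pinsker's inequality,
$$R(u,q):=S(q)-\langle u,q\rangle+\rho\Omega(u)=\rho\,\mathrm{KL}(u\|\sigma(q))\ge\tfrac\rho2\|u-\sigma(q)\|^2, \tag{1}$$
$$S(q')-S(q)-\langle\sigma(q),q'-q\rangle=R(\sigma(q),q'). \tag{2}$$

Given a state-measure $\mu$ and a continuation value $w\in[0,B]^{\mathsf X}$, define
$$Q_{\mu,w}(x,a)=r(x,a,\mu)+\beta\sum_yp(y|x,a,\mu)w(y),\qquad T(\mu,w)(x)=S(Q_{\mu,w}(x,\cdot)),$$
$$\Gamma(\mu,w)=\sum_{x,a}\mu(x)\,\sigma(Q_{\mu,w}(x,\cdot))(a)\,p(\cdot|x,a,\mu).$$
Assumption 1 gives
$$\|Q_{\mu,w}-Q_{\mu',w'}\|\le LB\|\mu-\mu'\|+\beta\|w-w'\|. \tag{3}$$

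The following definition allows the population flow to be random, in the spirit of [4, 14]. It also makes sense for $\rho=0$, with $S(q)=\max_aq(a)$.

**Definition 1.** Let $(\nu_t,v_t)_{t\ge0}$ be a process in $\mathcal P(\mathsf X\times\mathsf A)\times[0,B]^{\mathsf X}$ adapted to a filtration $(\mathcal F_t)$. Let $\mu_t$ be the state marginal of $\nu_t$ and $w_t=E[v_{t+1}|\mathcal F_t]$. The process is a *weak mean-field equilibrium* if, almost surely, for all $t$:

- $v_t=T(\mu_t,w_t)$;
- $\nu_t(\cdot|x)$ maximizes $\langle u,Q_{\mu_t,w_t}(x,\cdot)\rangle-\rho\Omega(u)$ whenever $\mu_t(x)>0$;
- $\mu_{t+1}=\sum_{x,a}\nu_t(x,a)p(\cdot|x,a,\mu_t)$.

Deterministic processes of this kind are the usual mean-field equilibria. Constant deterministic ones are the stationary equilibria $(\pi_*,\mu_*)$ of [3].

### 2.2 Stability of the Mean-Field System

For uniqueness we need one of two standard conditions.

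**Assumption 2.** One of the following holds.

**(M)** The kernel $p$ does not depend on $\mu$, $r(x,a,\mu)=r_0(x,a)+f(x,\mu)$, and $\langle f(\cdot,\mu)-f(\cdot,\mu'),\mu-\mu'\rangle\le0$ for all $\mu,\mu'$.

**(C)** The maps $r$ and $p$ are Lipschitz with constants $L_1$ and $K_1<2/\beta$ for the distance $1_{\{x\ne x'\}}+2\cdot1_{\{a\ne a'\}}+\|\mu-\mu'\|$, and
$$K_H:=\frac{3K_1}2\Big(1+\frac{BK_{\rm Lip}}\rho\Big)<1,\qquad\text{where } K_{\rm Lip}=\frac{L_1}{1-\beta K_1/2}.$$

Condition (M) is the Lasry–Lions condition, with no strictness required. Condition (C) consists of Assumptions 1 and 2 of [3].

We write $\alpha\lesssim\alpha'$ if $\alpha\le C(1+1/\rho)^C\alpha'$. Under (M), the constant $C$ depends only on $\beta,L,|\mathsf X|,|\mathsf A|$. Under (C), it may also depend on $L_1,K_1,\rho$.

Under (M), let $\mathcal W=[0,B]^{\mathsf X}$. Under (C), let $\mathcal W$ be the set of $w\in[0,B]^{\mathsf X}$ with $\max w-\min w\le K_{\rm Lip}$. For such $w$,
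$$|Q_{\mu,w}(x,a)-Q_{\mu,w}(x',a)|\le L_1+\beta K_1K_{\rm Lip}/2=K_{\rm Lip}. \tag{4}$$
In both cases $\mathcal W$ is compact, convex and invariant under $T(\mu,\cdot)$. We call an adapted process $(\mu_t,v_t)$ in $\mathcal P(\mathsf X)\times\mathcal W$ *admissible* if $v_t=T(\mu_t,w_t)$, where $w_t=E[v_{t+1}|\mathcal F_t]$.

**Lemma 1.** *Under Assumption 2 there is $\lambda\in[\beta,1)$, equal to $\beta$ under (M), with the following property. For two admissible processes on the same filtration, put*
$$m_t=\mu_t-\mu_t',\quad \tilde v_t=v_t-v_t',\quad\tilde w_t=w_t-w_t',\quad n_t=\Gamma(\mu_t,w_t)-\Gamma(\mu_t',w_t'),$$
*and let $\zeta_0=m_0$ and $\zeta_{t+1}=m_{t+1}-n_t$. Then, with $\|\xi\|_\lambda^2=\sum_t\lambda^tE\|\xi_t\|^2$,*
$$\|m\|_\lambda+\|\tilde v\|_\lambda+\|\tilde w\|_\lambda\lesssim\|\zeta\|_\lambda.$$

*Proof.* See Section 8.1. ∎

For each $\mu$, there is a deterministic solution of $\mu_0=\mu$, $\mu_{t+1}=\Gamma(\mu_t,v_{t+1})$, $v_t=T(\mu_t,v_{t+1})$. Indeed, the right-hand sides define a continuous self-map of $(\mathcal P(\mathsf X)\times\mathcal W)^{\mathbb N}$, so the Schauder–Tychonoff theorem applies. By Lemma 1 the solution is unique under Assumption 2. We then write
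$$V^\infty(\mu)=v_0,\qquad w^\infty(\mu)=v_1,\qquad\pi^\infty(x,\mu)=\sigma(Q_{\mu,v_1}(x,\cdot)).$$
If $(\pi_*,\mu_*)$ is a stationary equilibrium, then $\pi^\infty(\cdot,\mu_*)=\pi_*$.

## 3 Finite Agent Game

There are $N$ agents. The initial history $h_0$ is the vector of initial states, whose law is arbitrary. At a history $h$, let $x_i=x_i(h)$ be the current state of Agent $i$, and let $e=e(h)=\frac1N\sum_i\delta_{x_i}$. One period proceeds as follows.

1. Agent $i$ chooses $\pi_i(h)\in\mathsf U$.
2. Independently across agents, $a_i\sim\pi_i(h)$ and $x_i^+\sim p(\cdot|x_i,a_i,e)$.
3. A public signal is drawn from a finite set. Its law is an arbitrary fixed function of $h$ and $(a_i,x_i^+)_{i\le N}$.
4. The next history $h^+$ consists of $h$, the new states, and the signal.

This covers perfect monitoring of realized actions, monitoring of states only, and public randomization. The mixed actions themselves are never observed.

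Let $\mathcal H$ be the countable set of histories that have positive probability when all agents randomize uniformly. No other history can occur under any policies. A policy is any map $\pi_i:\mathcal H\to\mathsf U$. With $e_t=e(h_t)$, the reward of Agent $i$ is
$$J_i(\pi)=E^\pi\sum_{t\ge0}\beta^t\big[r(x_i(t),a_i(t),e_t)-\rho\Omega(\pi_i(h_t))\big].$$

**Definition 2.** A profile $\pi$ is a *$\delta$-Nash equilibrium* if no agent can increase $J_i$ by more than $\delta$ by changing its own policy. It is a *Nash equilibrium* if this holds with $\delta=0$.

For a bounded array $q=(q_i(h,a))$, let $E^q$ denote expectation under the policies $\pi_i(h)=\sigma(q_i(h))$. Define the *Nash operator*
$$\mathcal N(q)_i(h,a)=r(x_i,a,e)+\beta E^q\big[S(q_i(h^+))\,\big|\,h,\ a_i=a\big].$$

**Lemma 2.** *A profile is a Nash equilibrium if and only if $\pi_i(h)=\sigma(q_i(h))$ for all $i$ and $h\in\mathcal H$, where $q$ is a bounded fixed point of $\mathcal N$. There is a fixed point of the form $q_i(h,a)=g(x_i,e,a)$, with $g$ independent of the signal structure.*

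*Proof.* See Section 8.2. ∎

We call a bounded array $q$ an *$\eta$-solution* if $\|\mathcal N(q)-q\|\le\eta$. Taking infima and suprema shows that then $-B\eta\le q\le B+B\eta$.

We compare each agent with a fictitious *observer*, who has the same rewards, dynamics and information as the agents but has no effect on them. Given a bounded array $q$, the observer's value $V:\mathcal H\to[0,B]^{\mathsf X}$ is the unique bounded solution of
$$V(h)=T(e(h),w(h)),\qquad w(h)=E^q[V(h^+)|h].$$
It exists because the right-hand side is a $\beta$-contraction. Under Assumption 2 it takes values in $\mathcal W$. Put $Q_i(h)=Q_{e,w(h)}(x_i,\cdot)$ and
$$\Delta_i(h,a)=Q_i(h)(a)-q_i(h,a),\qquad D_i(h)=V(h)(x_i)-S(q_i(h)).$$
These quantities measure what Agent $i$ loses by being noticed. Finally, define
$$b^2=\sup_h\frac1N\sum_i\mathrm{KL}\big(\pi_i(h)\,\|\,\sigma(Q_i(h))\big),\qquad\kappa=\sup_{i,h,a}\max\{\Delta_i(h,a),0\},$$
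$$\omega^2=\sup_h\sum_y\mathrm{Var}\big(V(h^+)(y)\,|\,h\big)\le|\mathsf X|B^2/4.$$

## 4 Convergence of Nash Equilibria

Assumption 2 is not used in this section. The next proposition shows that, after every history, most agents behave like the observer.

**Proposition 1.** *Every $\eta$-solution satisfies*
$$b\le\frac{\sqrt2\,B}\rho\,e^{\kappa/(2\rho)}\Big(\frac\omega{\sqrt N}+\eta\Big),\qquad\kappa\le c_*+\frac{2L}N+B\eta. \tag{5}$$

*Proof.* Fix $h$. All expectations are conditional on $h$, and a superscript $+$ means evaluation at $h^+$. From the definitions,
$$\Delta_i(a)=\beta E[D_i^+|a_i=a]+I_i(a), \tag{6}$$
where
$$I_i(a)=\beta E\big[w(x_i^+)-V^+(x_i^+)\,\big|\,a_i=a\big]+(\mathcal N(q)-q)_i(h,a).$$

*Step 1: influence in one period.* The pairs $\xi_i=(a_i,x_i^+)$ are independent. Hence, for each $y$, the centered variables $g_{i,y}=E[V^+(y)-w(y)|\xi_i]$ are orthogonal projections onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_iEg_{i,y}^2\le\mathrm{Var}\,V^+(y)$. The first term of $I_i(a)$ is $-\beta E[g_{i,x_i^+}|a_i=a]$, and $g_{i,x_i^+}^2\le\sum_yg_{i,y}^2$. Therefore
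$$\Big(\frac1N\sum_{i,a}\pi_i(a)I_i(a)^2\Big)^{1/2}\le\frac\omega{\sqrt N}+\eta. \tag{7}$$

*Step 2: the Lyapunov inequality.* Let $\varphi(z)=e^{z/\rho}-1-z/\rho\ge0$. Since $D_i=S(q_i+\Delta_i)-S(q_i)$, we have $e^{D_i/\rho}=\sum_a\pi_i(a)e^{\Delta_i(a)/\rho}$. Together with (1) and (2), this gives
$$\sum_a\pi_i(a)\varphi(\Delta_i(a))=\varphi(D_i)+\mathrm{KL}(\pi_i\|\sigma(Q_i)). \tag{8}$$
The function $\varphi$ is convex and $\varphi(0)=0$. So (6) and Jensen's inequality yield
$$\begin{aligned}\varphi(\Delta_i(a))&\le\varphi\big(\Delta_i(a)-I_i(a)\big)+\varphi'(\Delta_i(a))I_i(a)\\&\le\beta E[\varphi(D_i^+)|a_i=a]+\varphi'(\Delta_i(a))I_i(a).\end{aligned} \tag{9}$$
For $z\le\kappa$, we also have $\varphi'(z)^2=2\int_0^z\varphi'\varphi''\le2\rho^{-2}e^{\kappa/\rho}\varphi(z)$.

Let $F=\sup_h\frac1N\sum_{i,a}\pi_i(a)\varphi(\Delta_i(a))$, which is finite. By (8), $b^2\le F$, and $\frac1N\sum_i\varphi(D_i)\le F$ at every history. Average (9) with the weights $\pi_i(a)/N$, and apply the Cauchy–Schwarz inequality and (7). We obtain
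$$F\le\beta F+\big(2\rho^{-2}e^{\kappa/\rho}F\big)^{1/2}\Big(\frac\omega{\sqrt N}+\eta\Big).$$
This proves the first inequality in (5).

*Step 3: the largest punishment.* The function $\bar r(y,\mu)=S(r(y,\cdot,\mu))$ is $L$-Lipschitz in $\mu$. We have
$$V^+(y)\le\bar r(y,e^+)+\beta B,\qquad S(q_i^+)\ge\bar r(x_i^+,e^+)-B\eta.$$
Hence
$$\Delta_i(a)\le\beta\Big(\sum_yp(y|x_i,a,e)E\,\bar r(y,e^+)-E[\bar r(x_i^+,e^+)|a_i=a]\Big)+\beta^2B+B\eta.$$
In both terms in the parentheses, the first argument of $\bar r$ has law $p(\cdot|x_i,a,e)$ and is independent of $(x_j^+)_{j\ne i}$. The two terms can thus be coupled so that only the $i$-th atom of $e^+$ differs. Their difference is at most $2L/N$. ∎

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) In every Nash equilibrium and after every history $h\in\mathcal H$,*
$$\frac1N\sum_i\mathrm{KL}\big(\pi_i(h)\|\sigma(Q_i(h))\big)\le\frac{|\mathsf X|B^4}{2\rho^2N}\exp\Big(\frac{c_*+2L/N}\rho\Big).$$

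*(b) Let $\rho_N\to\rho\in[0,\infty)$ with $\liminf\rho_N\ln N>c_*$. For each $N$, take any signal structure and any Nash equilibrium with weight $\rho_N$. Then every subsequential limit in distribution of the flow of empirical state-action measures is the flow $(\nu_t)$ of a weak mean-field equilibrium with weight $\rho$.*

*(c) If $\rho_N=\rho>0$ is fixed, then (b) also holds for $\delta_N$-Nash equilibria with $\delta_N\to0$.*

*Proof.* Part (a) follows from Lemma 2 and Proposition 1 with $\eta=0$. Parts (b) and (c) are proved in Section 8.3. ∎

## 5 Uniqueness of the Nash Equilibrium

In this section, Assumption 2 holds. We say that $N$ is *large* if
$$N\ge C(1+1/\rho)^C\,e^{c_*/\rho}. \tag{10}$$
Here $C$ has the dependence specified in Section 2.2 and will be increased finitely many times. In particular, a quantity that is $\lesssim N^{-1/8}$ is at most $\min\{1,\rho\}$ when $N$ is large.

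We first compare two populations. The error in part (a) below is $1/N$, although each population fluctuates by $N^{-1/2}$.

**Lemma 3.** *Let $q,q'$ be bounded arrays with associated quantities $V,w,b$ and $V',w',b'$. Let $h,h'\in\mathcal H$ and $\mu\in\mathcal P(\mathsf X)$.*

*(a)* $\ \|V(h)-V'(h')\|+\|w(h)-w'(h')\|\lesssim\|e(h)-e(h')\|+b+b'+1/N.$

*(b)* $\ \|V(h)-V^\infty(\mu)\|+\|w(h)-w^\infty(\mu)\|\lesssim\|e(h)-\mu\|+b+N^{-1/2}.$

*The bound in (b) also holds for $(\sum_t\beta^tE^q\|e_t-\mu_t\|^2)^{1/2}$, where play starts at $h$ and $(\mu_t)$ is the mean-field flow from $\mu$.*

*Proof.* See Section 8.4. ∎

**Proposition 2.** *If $N$ is large, every $(1/N)$-solution satisfies $b+\|\Delta\|\lesssim1/N$. Any two $(1/N)$-solutions satisfy $\|q-q'\|\lesssim1/N$.*

*Proof.* We apply Lemma 3(a), with $q'=q$, to pairs of successors of the same history. For two independent successors, the empirical measures differ by $\lesssim N^{-1/2}$ in mean square. Hence $\omega\lesssim N^{-1/2}+b$.

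Next, couple a successor conditioned on $\xi_i=(a,y)$ with an unconditioned successor, using the same $\xi_j$ for $j\ne i$. Their empirical measures differ by at most $2/N$, so $\|I\|\lesssim b+1/N$. Since $\|D\|\le\|\Delta\|$, equation (6) gives
$$\kappa\le\|\Delta\|\le B\|I\|\lesssim b+1/N. \tag{11}$$
Inserting the bound on $\omega$ into (5), we get
$$b\lesssim\frac{e^{\kappa/(2\rho)}}{\sqrt N}\,\big(N^{-1/2}+b\big). \tag{12}$$

By (5), $\kappa\le c_*+\rho$ for large $N$. By (10), the factor multiplying $N^{-1/2}+b$ in (12), including the implicit constant, is then at most $1/2$. Thus $b\le N^{-1/2}$. Now (11) gives $\kappa\le\rho$, and a second use of (12) gives $b\lesssim1/N$. By (11), $\|\Delta\|\lesssim1/N$.

For two $(1/N)$-solutions, Lemma 3(a) with $h'=h$ now gives $\|w-w'\|\lesssim1/N$. The last claim follows from $q_i=Q_i-\Delta_i$ and (3). ∎

Since $N$ policies enter the Nash operator, the direct bound on its second derivative is of order $N$. Near an equilibrium, the bound improves to $\sqrt N$.

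**Lemma 4.** *Let $N$ be large, let $q$ be a bounded fixed point of $\mathcal N$, and let $d$ be an array with $\|d\|\le1$. For all $i,h,a$ and $0\le s\le N^{-1/2}$,*
$$\Big|\frac{\partial^2}{\partial s^2}\mathcal N(q+sd)_i(h,a)\Big|\lesssim\sqrt N.$$

*Proof.* Put $q^s=q+sd$, $E_s=E^{q^s}[\,\cdot\,|h,a_i=a]$ and $\bar\mu=E^q[e^+|h]$. Define
$$G_s=S(q_i^s(h^+))-V^\infty(\bar\mu)(x_i^+).$$
The law of $x_i^+$ under $E_s$ does not depend on $s$. So the derivative in question equals $\beta\,\partial_s^2(E_sG_s)$.

By Proposition 2 and Lemma 3(b), both applied to $q$,
$$|G_s|\le s+|D_i(h^+)|+\|V(h^+)-V^\infty(\bar\mu)\|\lesssim N^{-1/2}+\|e^+-\bar\mu\|.$$
Under $E_s$, the measure $e^+$ is an average of independent Dirac masses, and its mean is within $s/\rho+2/N$ of $\bar\mu$. Therefore $E_sG_s^2\lesssim1/N$. Moreover, $|\partial_sG_s|\le1$ and $|\partial_s^2G_s|\le1/\rho$.

The joint law of the actions, the new states and the signal depends on $s$ only through $\prod_{j\ne i}\sigma(q_j^s(h))(a_j)$. The logarithmic derivative of this product is
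$$Z_s=\frac1\rho\sum_{j\ne i}\big(d_j(h,a_j)-\langle\sigma(q^s_j(h)),d_j(h)\rangle\big).$$
This is a sum of independent centered variables bounded by $2/\rho$. Hence $E_sZ_s^2\lesssim N$ and $E_sZ_s^4\lesssim N^2$. Also $|\partial_sZ_s|\le N/\rho^2$. Differentiating the finite sum $E_sG_s$ twice gives
$$\partial_s^2(E_sG_s)=E_s\big[\partial_s^2G_s+2Z_s\partial_sG_s+G_s(Z_s^2+\partial_sZ_s)\big].$$
By the Cauchy–Schwarz inequality, each term is $\lesssim\sqrt N$ in absolute value. ∎

We can now prove the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C$ such that, whenever*
$$N\ge C(1+1/\rho)^C\exp\Big(\frac{\beta^2}{(1-\beta)\rho}\Big),$$
*the $N$-agent game has exactly one Nash equilibrium, for every signal structure and every initial law. Under (M), $C$ depends only on $\beta,L,|\mathsf X|,|\mathsf A|$. Under (C), it may also depend on $L_1,K_1,\rho$.*

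*The equilibrium has the form $\pi_i(h)=\pi^N(x_i,e)$, where $\pi^N$ does not depend on the signal structure. For all $i$, $h\in\mathcal H$ and $\mu\in\mathcal P(\mathsf X)$,*
$$\|\pi_i(h)-\pi^\infty(x_i,\mu)\|\lesssim\|e(h)-\mu\|+N^{-1/2}. \tag{13}$$

*Proof.* Lemma 2 provides an equilibrium of the stated form. Estimate (13) follows from Proposition 2, Lemma 3(b), inequality (3), and the Lipschitz continuity of $\sigma$.

Suppose that $q\ne q'$ are bounded fixed points of $\mathcal N$. Put
$$\delta=\|q'-q\|,\qquad d=(q'-q)/\delta,\qquad s_0=N^{-7/8}.$$
By Proposition 2, $0<\delta\le s_0$ for large $N$. Fix $i,h,a$ and let
$$\psi(s)=\big(\mathcal N(q+sd)-(q+sd)\big)_i(h,a).$$
Then $\psi(0)=\psi(\delta)=0$, so $\psi'$ vanishes somewhere in $(0,s_0)$. By Lemma 4,
$$|\psi(s_0)|\le s_0^2\sup_{[0,s_0]}|\psi''|\lesssim N^{-7/4}N^{1/2}=N^{-5/4},$$
uniformly in $i,h,a$. Thus $q+s_0d$ is a $(1/N)$-solution for large $N$. Its distance from $q$ is exactly $N^{-7/8}$. Proposition 2 now gives $N^{-7/8}\lesssim N^{-1}$, which is false for large $N$. Hence $\mathcal N$ has only one bounded fixed point, and Lemma 2 completes the proof. ∎

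As a consequence, a policy that approximates a stationary mean-field equilibrium in the sense of [3] also approximates the only exact equilibrium of the finite game.

**Corollary 1.** *In the setting of Theorem 2, let $(\pi_*,\mu_*)$ be a stationary mean-field equilibrium and let $\sup_x\|\pi_\varepsilon(x)-\pi_*(x)\|\le\varepsilon$. If the initial states are i.i.d. with law $\mu_*$, then the Nash equilibrium $\pi$ satisfies*
$$(1-\beta)\sum_t\beta^tE^\pi\max_i\|\pi_i(h_t)-\pi_\varepsilon(x_i(t))\|\le\varepsilon+C(1+1/\rho)^CN^{-1/2}.$$

*Proof.* The mean-field flow from $\mu_*$ is constant, and $E\|e_0-\mu_*\|^2\le|\mathsf X|/N$. Apply (13) with $\mu=\mu_*$, and then the last assertion of Lemma 3. ∎

**Remark 1.** Suppose that agents keep separate soft $Q$-tables, indexed by a common finite memory that contains the current states and is updated from the public observations. Any joint solution of their soft Bellman equations defines a fixed point of $\mathcal N$. In the setting of Theorem 2, memory therefore creates no collusive solution of these equations. We make no claim about the convergence of a particular learning rule.

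## 6 Examples

### 6.1 Sharpness of the Threshold

We use a public-good game with trigger strategies, in the spirit of [7]. Because every agent defects with positive probability, the strength of the threat must be found as a fixed point. Let $\mathsf X=\mathsf A=\{0,1\}$, let the next state equal the action, and let
$$r(x,a,\mu)=(1-\gamma)\mu(1)+\gamma(1-a).$$
This game satisfies Assumption 1 with $L=1/2$, and it satisfies (M). In the mean-field model, action $0$ is better than action $1$ by exactly $\gamma$.

**Theorem 3.** *Let $0<\gamma\le\beta/6$ and $z_0=c_*-8B^2\gamma$. Suppose that*
$$\rho\le\frac\gamma{2\ln(1/\gamma)},\qquad\frac2\gamma\le N\le\gamma e^{z_0/\rho}.$$
*Then the $N$-agent game has at least two Nash equilibria. In one, each agent always plays $0$ with probability at least $1-\gamma$. In the other, for every $n$, all agents play $1$ throughout the first $n$ periods with probability at least $1-nNe^{-z_0/\rho}$.*

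*Proof.* Assign the term $(1-\gamma)e_{t+1}(1)$, discounted once, to period $t$. Up to a constant, the game becomes a repeated game with stage reward
$$g+k(1-a_i)-\frac gN\sum_{j\ne i}(1-a_j)-\rho\Omega(u_i),$$
where $g=\beta(1-\gamma)$ and $k=\gamma-g/N\in[\gamma/2,\gamma]$. Put $g'=g(1-1/N)$ and $\ell(z)=\rho\ln\big((1+e^{z/\rho})/2\big)$.

The first equilibrium plays $0$ with probability $p_0=1/(1+e^{-k/\rho})\ge1-\gamma$ after every history. Its value is $P=B(g+\ell(k)-g'p_0)$.

For the second, agents play $0$ with probability $p_z=1/(1+e^{z/\rho})$ as long as nobody has played $0$, and follow the first equilibrium afterwards. This rule uses only the observed states. Let $\theta_z=(1-p_z)^{N-1}$ and write the value in the initial phase as $P+G$. The action values in that phase are
$$q(1)=g-g'p_z+\beta P+\beta\theta_zG,\qquad q(0)=g-g'p_z+k+\beta P.$$
By Lemma 2, we have an equilibrium if $z=q(1)-q(0)$ and $P+G=q(1)+\ell(-z)$. Eliminating $G$, these conditions become
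$$z=\Psi(z):=\frac{\beta\theta_z}{1-\beta\theta_z}\big[g'(p_0-p_z)+\ell(-z)-\ell(k)\big]-k.$$

At $z=z_0$ we have $Np_z\le\gamma$. So $\theta_z\ge1-\gamma$, and the fraction is at least $\beta B-B^2\gamma$. Furthermore,
$$g'(p_0-p_z)\ge\beta-4\gamma,\qquad\ell(-z)\ge-\rho\ln2\ge-\gamma,\qquad\ell(k)\le\gamma.$$
Hence
$$\Psi(z_0)\ge(\beta B-B^2\gamma)(\beta-6\gamma)-\gamma\ge z_0.$$
Since $\Psi$ is continuous and bounded on $[z_0,\infty)$, it has a fixed point $z\ge z_0$. The probability estimate follows from $p_z\le e^{-z_0/\rho}$ and a union bound. ∎

**Corollary 2.** *Fix $\beta$, $L\ge1/2$ and $|\mathsf X|=|\mathsf A|=2$.*

*(a) Let $N_*(\rho)$ be the least integer such that every game satisfying Assumption 1 and (M) has a unique Nash equilibrium for all $N\ge N_*(\rho)$. There is $C$ such that, for all small $\rho$,*
$$\rho^Ce^{c_*/\rho}\le N_*(\rho)\le\rho^{-C}e^{c_*/\rho}.$$

*(b) If $\limsup\rho_N\ln N<c_*$, then the conclusion of Theorem 1(b) fails for a fixed game satisfying (M).*

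*Proof.* The upper bound in (a) is Theorem 2. For the lower bound, take $\gamma=2\rho\ln(1/\rho)$ in Theorem 3. Then $\gamma e^{z_0/\rho}=\gamma\rho^{16B^2}e^{c_*/\rho}$.

For (b), note that $\rho_N\to0$. Fix $\gamma$ so small that $\limsup\rho_N\ln N<z_0$. Then $Ne^{-z_0/\rho_N}\to0$, and Theorem 3 applies for all sufficiently large $N$. In the limit of the second equilibria, everyone plays $1$ forever. Every weak mean-field equilibrium with $\rho=0$ plays $0$. ∎

### 6.2 Other Regularizers

The model of [3] allows general strongly convex regularizers. For uniqueness in the finite game, strong convexity is not enough.

**Theorem 4.** *Replace $\rho\Omega$ by a fixed continuous strongly convex function on $\mathsf U$, and let $\sigma$ be its best-response map. Allow rewards in any bounded interval.*

*(a) Suppose that $\sigma$ is twice continuously differentiable and $\sigma(q)(a)>0$ for all $q,a$. Then every Lipschitz game satisfying (M) has exactly one Nash equilibrium for all sufficiently large $N$.*

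*(b) Suppose that $\sigma(q)(a)=0$ for some $q,a$. Then there is a Lipschitz game satisfying (M) that has at least two Nash equilibria for all sufficiently large $N$. One of them stays a fixed distance from the mean-field flow.*

*Proof.* See Section 8.5. ∎

If $|\mathsf A|\ge2$, every regularizer that is Lipschitz on $\mathsf U$, such as the quadratic one, falls under (b). Indeed, a sufficiently poor action then receives no mass.

## 7 Conclusion

We have shown that entropy regularization changes the equilibrium set of the finite-agent game. In monotone games, history-dependent equilibria disappear entirely once the population exceeds $\exp(\beta^2/((1-\beta)\rho))$ up to polynomial factors, and below this size they can survive. For general Lipschitz games, the same exponent governs convergence to weak mean-field equilibria.

Our arguments use a public history shared by all agents. It remains open whether uniqueness extends to private monitoring, where there is no single observer with whom all agents can be compared.

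## 8 Appendix

### 8.1 Proof of Lemma 1

All the processes are bounded, so all the norms are finite. Jensen's inequality and the definition of $\zeta$ give
$$\|\tilde w\|_\lambda\le\lambda^{-1/2}\|\tilde v\|_\lambda,\qquad\|m\|_\lambda\le\lambda^{1/2}\|n\|_\lambda+\|\zeta\|_\lambda. \tag{14}$$
At time $t$, let $u_x=\sigma(Q_{\mu_t,w_t}(x,\cdot))$, and define $u_x'$ similarly.

*Case (M).* Take $\lambda=\beta$. Let $q_x=r_0(x,\cdot)+\beta\sum_yp(y|x,\cdot)w_t(y)$, so that $u_x=\sigma(q_x)$ and $v_t(x)=f(x,\mu_t)+S(q_x)$. Note that
$$\beta\langle\tilde w_t,\Gamma(\mu_t,w_t)\rangle=\sum_x\mu_t(x)\langle u_x,q_x-q_x'\rangle,$$
and likewise for the primed process. Put $k_t=\sum_x\mu_t(x)\|u_x-u_x'\|$. By (2), (M) and (1),
$$\begin{aligned}\langle\tilde v_t,m_t\rangle-\beta\langle\tilde w_t,n_t\rangle&=\langle f(\cdot,\mu_t)-f(\cdot,\mu_t'),m_t\rangle-\sum_x\big[\mu_t(x)R(u_x,q_x')+\mu_t'(x)R(u_x',q_x)\big]\\&\le-\tfrac\rho2k_t^2.\end{aligned}$$
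Since $n_t$ is $\mathcal F_t$-measurable, $E\langle\tilde w_t,n_t\rangle=E\langle\tilde v_{t+1},m_{t+1}-\zeta_{t+1}\rangle$. Taking expectations and summing with weights $\beta^t$, we obtain
$$\tfrac\rho2\|k\|_\beta^2\le-\sum_t\beta^tE\langle\tilde v_t,\zeta_t\rangle\le\|\tilde v\|_\beta\|\zeta\|_\beta.$$
Moreover, $\|n_t\|\le\|m_t\|+k_t$ and $\|\tilde v_t\|\le L\|m_t\|+\beta\|\tilde w_t\|$. By (14),
$$(1-\sqrt\beta)\|m\|_\beta\le\|k\|_\beta+\|\zeta\|_\beta,\qquad(1-\sqrt\beta)\|\tilde v\|_\beta\le L\|m\|_\beta.$$
Thus $\|k\|_\beta^2\lesssim(\|k\|_\beta+\|\zeta\|_\beta)\|\zeta\|_\beta$. This gives $\|k\|_\beta\lesssim\|\zeta\|_\beta$, and the claim follows.

*Case (C).* We follow the contraction estimate of [3]. Put $g_t=K_{\rm Lip}\|m_t\|+\beta\|\tilde w_t\|$. Since $w_t\in\mathcal W$, we have $\|Q_{\mu_t,w_t}-Q_{\mu_t',w_t'}\|\le g_t$. Hence $\|\tilde v_t\|\le g_t$ and $\|u_x-u_x'\|\le g_t/\rho$. By (14),
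$$\|g\|_\lambda\le\frac{K_{\rm Lip}}{1-\beta\lambda^{-1/2}}\|m\|_\lambda.$$

Let $P(x,u,\mu)=\sum_au(a)p(\cdot|x,a,\mu)$. By [3, Proposition 1],
$$\|P(x,u,\mu)-P(x',u',\mu')\|\le K_1\big(1_{\{x\ne x'\}}+\|u-u'\|+\|\mu-\mu'\|\big).$$
By (4), any two rows of the matrix $(P(x,u_x',\mu_t'))_x$ differ by at most $K_1(1+K_{\rm Lip}/\rho)$. Since $m_t$ has total mass zero,
$$\|n_t\|\le K_1\Big(\frac{g_t}\rho+\|m_t\|\Big)+\frac{K_1}2\Big(1+\frac{K_{\rm Lip}}\rho\Big)\|m_t\|.$$
Therefore $\|n\|_\lambda\le\theta_\lambda\|m\|_\lambda$, where
$$\theta_\lambda=\frac{3K_1}2+\frac{K_1K_{\rm Lip}}\rho\Big(\frac12+\frac1{1-\beta\lambda^{-1/2}}\Big).$$
As $\theta_1\le K_H<1$, we can choose $\lambda\in[\beta,1)$ with $\theta_\lambda<1$. The claim follows from (14). ∎

### 8.2 Proof of Lemma 2

Fix the policies of the agents other than $i$. By contraction, the equation
$$q_i(h,a)=r(x_i,a,e)+\beta E[S(q_i(h^+))|h,a_i=a]$$
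has a unique bounded solution, and its values lie in $[0,B]$. For any policy $\pi_i$, identity (1) and a telescoping sum give
$$E\,S(q_i(h_0))-J_i(\pi)=\sum_t\beta^tE^\pi R\big(\pi_i(h_t),q_i(h_t)\big). \tag{15}$$
Thus $\pi_i$ is optimal if and only if $\pi_i(h)=\sigma(q_i(h))$ at every history reached with positive probability. Since $\sigma$ has full support, induction on $t$ shows that a Nash equilibrium reaches every $h\in\mathcal H$. This proves the equivalence.

Now consider the $[0,B]$-valued functions $g(x,e,a)$, where $e$ ranges over the empirical measures of $N$ points with $e(x)>0$. If $q_i(h,a)=g(x_i,e,a)$, then the conditional law of $(x_i^+,e^+)$ given $h$ and $a_i=a$ depends only on $(x_i,e,a)$ and $g$. So $\mathcal N$ induces a continuous self-map of a finite-dimensional cube, and this map does not involve the signals. Brouwer's theorem gives a fixed point; this is the usual existence argument for stationary equilibria [8]. ∎

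### 8.3 Proof of Theorem 1(b) and (c)

*(b)* Let $\nu_t^N(x,a)=\frac1N\sum_i1_{\{x_i(t)=x\}}\pi_i(h_t)(a)$. By conditional independence, $\nu_t^N$ differs from the empirical state-action measure by $O(N^{-1/2})$ in mean. Likewise,
$$E\Big\|e_{t+1}-\sum_{x,a}\nu_t^N(x,a)p(\cdot|x,a,e_t)\Big\|=O(N^{-1/2}). \tag{16}$$
The processes $Y_t^N=(\nu_t^N,V(h_t),w(h_t))$ take values in a compact set. Along a further subsequence they converge in distribution to a process $Y_t=(\nu_t,v_t,w_t)$. Let $(\mathcal F_t)$ be its natural filtration.

For every continuous function $\chi$,
$$E\big[(V(h_{t+1})-w(h_t))\,\chi(Y_0^N,\dots,Y_t^N)\big]=0.$$
Passing to the limit gives $w_t=E[v_{t+1}|\mathcal F_t]$. The map $T$ is jointly continuous in $(\rho,\mu,w)$, including at $\rho=0$. Hence $v_t=T(\mu_t,w_t)$. The equation for $\mu_{t+1}$ follows from (16).

It remains to check optimality. For $\nu$ with state marginal $\mu$, put
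$$\mathcal G(\rho,\nu,w)=\sum_{x:\mu(x)>0}\mu(x)\,R\big(\nu(\cdot|x),Q_{\mu,w}(x,\cdot)\big),$$
where $R$ is defined by the first expression in (1). This function is nonnegative. It is jointly continuous for $\rho\ge0$, because $\Omega$ is bounded and continuous. Since $R$ is convex in its first argument,
$$\mathcal G(\rho_N,\nu_t^N,w(h_t))\le\frac{\rho_N}N\sum_i\mathrm{KL}\big(\pi_i(h_t)\|\sigma(Q_i(h_t))\big). \tag{17}$$
Eventually $\rho_N\ge c/\ln N$ for some $c>c_*$, so the right-hand side tends to zero by (a). Therefore $\mathcal G(\rho,\nu_t,w_t)=0$ almost surely, which is the required optimality.

*(c)* It suffices to show that the right-hand side of (17) tends to zero in mean. Let $q_i$ be the best-response action value against $\pi_{-i}$ from Section 8.2, and let $\hat\pi_i=\sigma(q_i)$. Define $V,w,\Delta,D,I$ with expectations taken under $\pi$. Then $|\Delta|\le B$. Relations (6), (7) and (9) hold with no error term $\eta$, and (8) holds with $\hat\pi_i$ in place of $\pi_i$. With $C$ independent of $N$, it follows that
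$$\varphi(D_i)+\mathrm{KL}(\hat\pi_i\|\sigma(Q_i))\le\beta E^\pi[\varphi(D_i^+)|h]+C\sum_a\pi_i(a)|I_i(a)|+C\|\pi_i-\hat\pi_i\|.$$
By (15) and (1), $\sum_t\beta^tE\|\pi_i(h_t)-\hat\pi_i(h_t)\|\le C\sqrt{\delta_N}$. Average the last display over $i$, take expectations, and sum with weights $\beta^t$. The terms in $\varphi$ telescope, and we get
$$\sum_t\beta^tE\,\frac1N\sum_i\mathrm{KL}\big(\hat\pi_i(h_t)\|\sigma(Q_i(h_t))\big)\le C\big(N^{-1/2}+\sqrt{\delta_N}\big).$$
Thus $\frac1N\sum_i\|\pi_i(h_t)-\sigma(Q_i(h_t))\|\to0$ in mean for each $t$. The entries of $\sigma(Q_i)$ are at least $e^{-B/\rho}/|\mathsf A|$, so the right-hand side of (17) tends to zero in mean as well. ∎

### 8.4 Proof of Lemma 3

Let $P_i=\sum_a\pi_i(a)p(\cdot|x_i,a,e)$ be the conditional law of $x_i^+$. By Pinsker's and Jensen's inequalities, at every history,
$$\Big\|\frac1N\sum_iP_i-\Gamma(e,w)\Big\|\le\frac1N\sum_i\|\pi_i-\sigma(Q_i)\|\le\sqrt2\,b. \tag{18}$$

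*(a)* We couple the play of $q$ from $h$ with the play of $q'$ from $h'$, counting time from zero in both. Given the current histories $h_t,h_t'$, let $m_t=e(h_t)-e(h_t')$. Choose a permutation $\tau$ such that $x_i\ne x'_{\tau(i)}$ for exactly $N\|m_t\|/2$ indices. Independently over $i$, draw $(x_i^+,x'^+_{\tau(i)})$ from an optimal coupling of $P_i$ and $P'_{\tau(i)}$. In each system, then draw the actions and the signal from their conditional law given the history and the new states.

Each system has its correct transition law with respect to the joint filtration $(\mathcal F_t)$. Hence $(e(h_t),V(h_t))$ and $(e(h_t'),V'(h_t'))$ are admissible.

By (3), (18) and Assumption 1, treating matched and unmatched indices separately,
$$\frac1N\sum_i\Pr\big(x_i^+\ne x'^+_{\tau(i)}\,\big|\,\mathcal F_t\big)\lesssim\|m_t\|+\|\tilde w_t\|+b+b'.$$
The vector $m_{t+1}$ is the average of the conditionally independent vectors $\delta_{x_i^+}-\delta_{x'^+_{\tau(i)}}$. Each of them vanishes unless the two states differ. By (18), the conditional mean of $m_{t+1}$ is within $\sqrt2(b+b')$ of $n_t$. Adding the squared bias and the variance gives
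$$E\big[\|\zeta_{t+1}\|^2\,\big|\,\mathcal F_t\big]\lesssim(b+b')^2+\frac{\|m_t\|+\|\tilde w_t\|+b+b'}N.$$
Let $M=\|m\|_\lambda+\|\tilde v\|_\lambda+\|\tilde w\|_\lambda$. Lemma 1 and the Cauchy–Schwarz inequality yield
$$M^2\lesssim\|m_0\|^2+(b+b')^2+\frac{M+b+b'}N.$$
Therefore $M\lesssim\|m_0\|+b+b'+1/N$. The terms with $t=0$ give (a).

*(b)* Compare $(e(h_t),V(h_t))$ with the deterministic mean-field solution from $\mu$. By (18) and conditional independence, $E\|\zeta_{t+1}\|^2\lesssim b^2+1/N$. Lemma 1 gives (b). It also gives the last assertion, since $\lambda\ge\beta$. ∎

### 8.5 Proof of Theorem 4

Let $\Omega_0$ be the regularizer, and define $S$ and $R$ with $\Omega_0$ in place of $\rho\Omega$.

*(a)* After adding constants and rescaling, we may assume that $r\in[0,1]$ and $\min\Omega_0=0$. Let $\rho$ be the modulus of strong convexity of $\Omega_0$ in the $l_1$-norm. All constants may now depend on $\Omega_0$.

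The monotonicity and normalization of $S$, the Lipschitz bound on $\sigma$, identity (2), and the inequality $R(u,q)\ge\frac\rho2\|u-\sigma(q)\|^2$ remain true. Together with the full support of $\sigma$, these are the only properties used in Lemmas 1 and 2. The form of the entropy was used in two further places.

The first is (8). Let $\alpha>0$ be the least value of $\sigma(q)(a)$ for $q\in[-B,2B]^{\mathsf A}$, and put $\rho'=\rho\alpha/2$. For such $q$,
$$\rho'\,\mathrm{KL}(u\|\sigma(q))\le\frac{\rho'}\alpha\|u-\sigma(q)\|^2\le R(u,q).$$
For an $\eta$-solution with $\eta\le1$, the Gibbs variational formula then gives
$$D_i=\max_u\{\langle u,\Delta_i\rangle-R(u,q_i)\}\le\rho'\ln\sum_a\pi_i(a)e^{\Delta_i(a)/\rho'}.$$
Define $\varphi$ with $\rho'$ in place of $\rho$. Then (8) is replaced by
$$\sum_a\pi_i(a)\varphi(\Delta_i(a))\ge\varphi(D_i)+R(\pi_i,Q_i)/\rho',$$
which is the direction used in Step 2. So Proposition 1 holds with $\rho'$ in place of $\rho$ and with $b^2=\sup_h\frac1N\sum_iR(\pi_i,Q_i)/\rho'$. Since $\rho'\le\rho$, inequality (18) still holds. Lemma 3 and Proposition 2 follow for sufficiently large $N$.

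The second is the calculation in Lemma 4. Now $Z_s=\sum_{j\ne i}\partial_s\ln\sigma(q_j^s(h))(a_j)$. The summands are independent and centered. They and their $s$-derivatives are bounded, because $\sigma$ is positive and twice continuously differentiable. The first two derivatives of $G_s$ are bounded because $\nabla S=\sigma$. Hence Lemma 4 holds, and the proof of Theorem 2 applies.

*(b)* Let $u^0=\sigma(q^0)$ with $u^0(a_0)=0$, and let $\mathbf 1$ be the indicator of $a_0$. Then $\sigma(q^0-t\mathbf 1)=u^0$ for all $t\ge0$. Since $\Omega_0$ is bounded, there is $K>0$ such that $\sigma(q^0+t\mathbf 1)(a_0)\ge1/2$ for all $t\ge K-1$. Choose $\Lambda$ with $\beta B(\beta\Lambda/2-K)\ge K$.

Let $\mathsf X=\{0,1\}$, let the next state be $\mathbf 1(a)$, and put
$$r(x,a,\mu)=q^0(a)+K\mathbf 1(a)-\Lambda\mu(1).$$
This game satisfies (M), and its mean-field flow has $\mu_t(1)\ge1/2$ for $t\ge1$.

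Let $N\ge\beta\Lambda$, and pass to the repeated game as in Theorem 3. Always playing $u^N=\sigma(q^0+(K-\beta\Lambda/N)\mathbf 1)$ is a Nash equilibrium, with value at most $B(S(q^0)+K-\beta\Lambda/2)$.

Now let the agents play $u^0$ until someone has played $a_0$, and $u^N$ afterwards. The value in the initial phase is $BS(q^0)$. It exceeds the value in the second phase by some $G$ with $\beta G\ge K$. Up to a constant, the action values in the initial phase are $q^0+(K-\beta\Lambda/N-\beta G)\mathbf 1$, and the best response to them is $u^0$. The Bellman optimality equations thus hold in both phases, so this profile is a second Nash equilibrium. Under it, $e_t(1)=0$ for all $t\ge1$. ∎
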